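\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand\parag[1]{\smallskip\noindent\textbf{#1}}
\newcommand\MITL{\ensuremath{\mathsf{MITL}}}
\newcommand\MTL{\ensuremath{\mathsf{MTL}}}
\newcommand\IRS{\ensuremath{\mathsf{IRS}}}
\newcommand\BRRS{\ensuremath{\mathsf{BResRS}}}
\newcommand\R{\mathbb R}
\newcommand\Q{\mathbb Q}
\newcommand\Z{\mathbb Z}
\newcommand\A{\mathcal A}
\newcommand\Spec{\mathcal S}
\newcommand\Plant{\mathcal P}
\newcommand\M{\mathcal M}
\newcommand\J{\mathcal J}
\newcommand\Lang{\mathcal L}
\newcommand\Atom{\mathrm{Atom}}
\newcommand\sgn{\mathrm{sg}}
\newcommand\act[1]{\mathit{#1}}
\newcommand\F{\lozenge}
\newcommand\wF{\overline{\lozenge}}
\newcommand\wG{\overline{\square}}
\newcommand\X{{\bigcirc}}

\title{When Are Clocks Enough\\ for Real-time Synthesis?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

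\begin{abstract}
We compare timed automata with controllers that have unbounded discrete
memory and finitely many real variables, updated by functions definable in
an o-minimal structure. Examples are stopwatches, polynomial programs and
recurrent neural networks. Consider finite words, and a specification given
in Metric Interval Temporal Logic (\MITL) or by a timed automaton of
undesired behaviours. We show that every such winning controller can be
replaced by a finite timed automaton, provided that it schedules its actions
with ordinary clock guards or tolerates a fixed positive jitter. For \MITL\
and given guards, we obtain a 3-EXPTIME algorithm that either builds a timed
automaton controller or rules out all these controllers with a given number
of variables. On the negative side, timed automata are strictly weaker on
infinite words, and also when computed delays are executed exactly.
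\end{abstract}

\section{Introduction}

When a synthesis algorithm answers `no', it has only ruled out the
controllers it was searching for. In the \emph{untimed case} this is
harmless, because every realisable $\mathsf{LTL}$ specification has a
finite-state implementation~\cite{PR89}. In the \emph{timed case}, a winning
strategy may have to store unboundedly many time stamps. One must therefore
choose a model of implementations, and the accepted choice is the
deterministic timed automaton~\cite{AD94}. Such a controller can only restart
its clocks and compare them with constants. Control software does more: it
adds up execution times, compares durations, runs filters and evaluates
neural networks. These programs still have finitely many real variables.
However, two variables simulate a counter machine, so even checking a given
program is undecidable.

The decidability of real-time synthesis has been studied in detail. D'Souza
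and Madhusudan~\cite{DM02}, and Bouyer \textit{et al.}~\cite{BBC06}, prove
undecidability for specifications given by timed automata and in \MTL. They
recover decidability, respectively for undesired behaviours and on finite
words, by fixing the clocks and the guards of the controller. This is the
\emph{bounded-resources} problem \BRRS. For \MITL~\cite{AFH96}, synthesis is
undecidable on infinite words~\cite{DGRR09}. Brihaye \textit{et
al.}~\cite{BEGHMS16} extend this to finite words and to the
\emph{implementable} synthesis problem \IRS, where the controller has finitely
many clocks and guards that are not fixed in advance. They also give an
on-the-fly 3-EXPTIME algorithm for \BRRS. More recently, Clemente \textit{et
al.}~\cite{CLP20} show that fixing the number of clocks is enough for
decidability when the controller answers each input instantly. Lasota
\textit{et al.}~\cite{LLPP26} show that, without such a bound, one-clock
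specifications are already undecidable.

In all these works, a controller is either an arbitrary strategy or a device
that handles time through resets and guards. This leaves three questions.
($i$)~Can a controller with finitely many real variables realise a
specification that no timed automaton realises? ($ii$)~How many clocks is one
real variable worth? ($iii$)~Is an algorithm still possible if we bound the
number of variables, but not the complexity of the operations on them? The
last one continues the search, begun in~\cite{BEGHMS16}, for relaxations of
\BRRS.

To answer them, we introduce \emph{hybrid controllers}. They have any number
of locations and $k$ real variables. They measure delays exactly, and update
the variables by functions definable in an o-minimal structure on the reals.
They schedule their actions with ordinary clock guards. Our main result
(Theorem~\ref{thm:main}) answers point~($i$) on finite words, for \MITL\ and
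for undesired behaviours given by any timed automaton: \emph{if a hybrid
controller wins, then a finite deterministic timed automaton wins}. So, in
this setting, a negative answer to \IRS\ also excludes every hybrid
controller. The result extends to controllers that compute their own delays,
if they tolerate a fixed positive jitter (Corollary~\ref{cor:jitter}).

Regarding point~($ii$), the $k$ variables are replaced by $2kd+4$ clocks, where
$d$ counts the clocks of the specification, the plant and the guards. In the
underlying statement about transducers, $kd$ clocks can be necessary
(Proposition~\ref{prop:tight}). Since the bound does not depend on the
updates, we can answer point~($iii$). Given an \MITL\ formula on finite words,
the guards and $k$, a 3-EXPTIME algorithm returns a winning timed automaton or
certifies that no hybrid controller with these guards and $k$ variables wins
(Theorem~\ref{thm:algo}). Finally, we show that two of our hypotheses cannot
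be dropped, even for \MITL. On infinite words, one variable with linear
updates can do better than any number of clocks (Theorem~\ref{thm:omega}). On
finite words, so can a controller whose computed delays are executed exactly
(Theorem~\ref{thm:exact}).

Our proof runs the controller on \emph{indiscernible} time stamps. This way
of removing arithmetic comes from the collapse theorems of constraint
databases~\cite{BDLW98,BB00}. By itself it does not bound the memory, since a
variable that holds a sum still depends on all past time stamps. We therefore
do not simulate the controller. We extract from it a finite invariant on the
configurations of the \emph{specification}, and build a new controller from
this invariant. The model-theoretic lemma that we need is a quantitative form
of known facts on strongly dependent theories and
dp-rank~\cite{She14,KOU13,DGL11}. We prove it directly in
Appendix~\ref{app:support}.

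\section{Reactive synthesis with hybrid controllers}

We work in the setting of~\cite{BEGHMS16}. A timed word is a sequence
$\sigma=(\sigma_1,\tau_1)(\sigma_2,\tau_2)\cdots$ of letters with
non-decreasing time stamps in $\R^+=[0,\infty)$. The \emph{delay} of the $i$th
event is $\tau_i-\tau_{i-1}$, where $\tau_0=0$. Words are finite, except in
Theorem~\ref{thm:omega}.

\parag{Timed logics and automata.} Formulas of \MITL\ are built from letters,
Boolean connectives and $\mathsf U_I$, where $I$ is a non-singular interval
with endpoints in $\mathbb N\cup\{\infty\}$. The formula
$\varphi_1\mathsf U_I\varphi_2$ holds at position $i$ if some $j>i$ satisfies
$\varphi_2$, with $\tau_j-\tau_i\in I$ and $\varphi_1$ true strictly between
$i$ and $j$. We write $\X_I\varphi=\bot\,\mathsf U_I\,\varphi$,
$\F_I\varphi=\top\,\mathsf U_I\,\varphi$, $\wF\varphi=\varphi\vee\F\varphi$ and
$\wG\varphi=\neg\wF\neg\varphi$. The words that violate an \MITL\ formula are
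accepted by a timed automaton (TA) with exponentially many clocks and doubly
exponentially many locations~\cite{AFH96,BEG13}. We therefore take as
specification a non-deterministic TA $\Spec$ of \emph{undesired} behaviours.

A \emph{granularity} $\mu=(X,m,K)$ allows the clocks of the finite set $X$ to
be compared with $0,\frac1m,\ldots,\frac Km$. An \emph{atomic guard} specifies
the result of all these comparisons. We write $\Atom(\mu)$ for the set of
atomic guards.

\parag{Reactive synthesis with plant.} The alphabet $\Sigma$ is split into
controllable actions $\Sigma_C$ and environment actions $\Sigma_E$. The
\emph{plant} $\Plant$ is a deterministic TA over $\Sigma$. After a word
$\sigma$, a controller proposes a set of timed actions
$(t,b)\in\R^+\times\Sigma_C$, where $t$ is a delay. Let $E(\sigma)$ be the set
of proposals that the plant enables. The empty word is an \emph{outcome}, and
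each outcome $\sigma$ yields further ones as follows.
\begin{itemize}
\item[\textsf{O1}] For each $(t,b)\in E(\sigma)$, we may extend $\sigma$ by
$(t,b)$, or by an environment action that the plant enables with a delay at
most $t$.
\item[\textsf{O2}] If $E(\sigma)=\emptyset$, we may extend $\sigma$ by any timed
environment action that the plant enables.
\item[\textsf{O3}] If neither rule gives an extension, then all words of
$\Lang(\Plant)$ that extend $\sigma$ are outcomes.
\end{itemize}
The controller \emph{wins} if no non-empty outcome belongs to
$\Lang(\Plant)\cap\Lang(\Spec)$.

The problem \IRS\ asks for a winning \emph{symbolic transition system} (STS).
This is a deterministic TA of some granularity, possibly with infinitely many
locations, which proposes the controllable actions for which it has an enabled
transition. We assume that it has a transition for every timed environment
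action. Nothing is lost, as in~\cite{BEGHMS16} a missing transition
triggers~\textsf{O3}.

\parag{Hybrid controllers.} Let $\mathcal R$ be an expansion of
$(\R,<,+,\times)$ with a constant for each real. We assume that $\mathcal R$ is
\emph{o-minimal}: every first-order definable subset of $\R$ is a finite union
of points and intervals. One example is the real field, whose definable
functions are the semi-algebraic ones. Another is its expansion by $\exp$ and
by all analytic functions restricted to compact boxes~\cite{DM94}. A map from a
subset of $\R^n$ to $V\times\R^k$, where $V$ is any set, is \emph{tame} if it
takes finitely many values in $V$ and is definable once these values are
numbered.

\begin{definition}
A \emph{hybrid controller} of \emph{dimension} $k$ and granularity
$\mu=(X,m,K)$ consists of:
\begin{itemize}
\item a possibly infinite set $L$ of locations, and an initial state in
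$L\times\R^k$;
\item a \emph{command} $C_\ell\subseteq\Sigma_C\times\Atom(\mu)$ for each
$\ell\in L$;
\item for all $\ell\in L$, $a\in\Sigma$ and $g\in\Atom(\mu)$, an \emph{update}
\[\Delta_{\ell,a,g}\colon\R^k\times\R^+\to 2^X\times L\times\R^k\]
that is tame on $\R^k\times[0,T]$ for every $T$.
\end{itemize}
\end{definition}
In state $(\ell,x)$ with clock valuation $\nu$, the controller proposes $(t,b)$
if $\nu+t\models g$ for some $(b,g)\in C_\ell$. When an action $a$ occurs after
a delay $t$, with $\nu+t\models g$, it computes
$(R,\ell',x')=\Delta_{\ell,a,g}(x,t)$, resets the clocks in $R$ and moves to
$(\ell',x')$.

An STS is a hybrid controller of dimension $0$. In general, the updates may use
tests, products, quotients, the flow of a linear differential equation, or
layers of ReLU, sigmoid and $\tanh$ neurons with real weights. They may also
become more complex from one location to the next. For instance, a controller
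may record all delays in its location, with a finite precision that increases
at each step.

\begin{example}\label{ex:sum}
Let $x$ hold the sum of the ages of $d$ events, so that it grows at rate $d$.
Suppose that all these events but one are repeated exactly one time unit
later. At each repetition, subtract $1$ from $x$ and lower its rate by $1$. In
the end, $x$ is the age of the remaining event, whichever it is. Thus one
variable can do the work of $d$ clocks without storing any of their values.
\end{example}

\section{Clocks are enough on finite words}\label{sec:collapse}

We first prove our result for controllers that answer each input instantly, as
in the games of~\cite{CLP20}. We then deduce the general case.

\parag{Transducers.} Let $A$ and $B$ be finite alphabets. A \emph{transducer of
dimension $k$} has a set $L$ of locations, an initial state in $L\times\R^k$,
and updates $\Delta_{\ell,a}\colon\R^k\times\R^+\to B\times L\times\R^k$ for
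$\ell\in L$ and $a\in A$. These are tame on every $\R^k\times[0,T]$. On reading
$a$ after a delay $t$, it outputs a letter of $B$ and changes state. It thus
produces timed words over $A\times B$. A \emph{timed transducer} is a finite,
deterministic and complete TA over $A$ with an output on each transition.

Fix a TA $\A$ over $A\times B$ with $d$ clocks, and an integer $c\geq1$. The
guards of $\A$ may be arbitrary unions of clock regions~\cite{AD94} for the
maximal constant $c$. A transducer is \emph{safe} if $\A$ accepts none of the
words it produces. We assume that a safe transducer of dimension $k$ is given,
and we construct a safe timed transducer.

\parag{Time lines.} A \emph{time line} is a dense linear order with an
increasing bijection $u\mapsto u+1$ such that, for all $u,v$, some $n\in\Z$
satisfies $u+n\leq v<u+n+1$. The \emph{shape} of a tuple $(u_1,\ldots,u_r)$ is
the set of true statements $u_i<u_j+n$ and $u_i=u_j+n$, for $n\in\Z$. The
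following \emph{extension property} holds. If two tuples, possibly in different
time lines, have the same shape, then for every extension of the first there is
an extension of the second with the same shape. Indeed, a new point lies in the
discrete set $\{u_1,\ldots,u_r\}+\Z$ or in one of its gaps, and no gap is
empty.

A \emph{configuration of $\A$ at time $\tau$} is a tuple $(q,v_1,\ldots,v_d)$.
Here $q$ is a location, and $v_j\in[\tau-c,\tau]$ is the time of the last reset
of clock $j$, or $v_j=\bot$ if this clock exceeds $c$. Whether $\A$ can move on
a given letter from $(q,\bar v)$ at time $\tau$ to $(q',\bar v')$ at time
$\tau'$ depends only on $q$, $q'$, the positions of $\bot$ and the shape of
$(\tau,\tau',\bar v,\bar v')$. Hence configurations and their successors make
sense in every time line.

\parag{Indiscernible time stamps.} We use two classical facts. First,
$\mathcal R$ has an elementary extension $\M$ that contains an increasing
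\emph{indiscernible} sequence $(e_i)_{i\in\Q}$ with
$0<e_i<1$~\cite{EM56}. This means that the truth of a formula at
$(e_{i_1},\ldots,e_{i_r})$ depends only on the order type of
$(i_1,\ldots,i_r)$. Second, $\M$ is again o-minimal~\cite{KPS86}. The set
\[\mathbb I=\Z\cup\{n+e_i\mid n\in\Z,\ i\in\Q\}\]
is a time line inside $\M$. The next lemma says that $k$ numbers, however they
were computed, single out at most $kd$ indices when they are tested against $d$
time stamps at a time. It is proved in Appendix~\ref{app:support}.

\begin{lemma}\label{lem:support}
Let $S_0\subseteq S\subseteq\Q$ be finite, and let $x\in\M^k$ be the value of a
definable function at $(e_s)_{s\in S}$. There is $P\subseteq S$ with
$|P|\leq kd$ such that the following holds. For every formula
$\psi(z_1,\ldots,z_d)$ with parameters $x$ and $(e_s)_{s\in S_0}$, the truth of
$\psi(e_{i_1},\ldots,e_{i_d})$ depends only on the order type of
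$(i_1,\ldots,i_d)$ over $P\cup S_0$.
\end{lemma}

\parag{A finite invariant.} Let $N=kd+1$. A \emph{template} $\theta$ prescribes
a shape for a tuple $(\tau,p_1,\ldots,p_N)$ with $\tau-1<p_j\leq\tau$. To each
such tuple, in any time line, it assigns a set $K_\theta(\tau,\bar p)$ of
configurations at time $\tau$. We require that membership of $(q,\bar v)$
depend only on $q$, the positions of $\bot$ and the shape of
$(\tau,\bar p,\bar v)$. All these points lie in $[\tau-c,\tau]$, so there are
finitely many templates. We call the $p_j$ the \emph{parameters}.

\begin{proposition}\label{prop:inv}
There is a set $\Theta$ of templates with the following properties.
\begin{itemize}
\item[\textsf{I1}] Some $\theta_0\in\Theta$ contains the configuration
$(q_0,\tau,\ldots,\tau)$, where $q_0$ is initial.
\item[\textsf{I2}] No $\theta\in\Theta$ contains an accepting configuration.
\item[\textsf{I3}] Let $\theta\in\Theta$ and $a\in A$. Take a shape for
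$(\tau,\bar p,\tau')$ that extends the shape of $\theta$, with
$\tau\leq\tau'\leq\tau+c+1$. Then there are $b\in B$, $\theta'\in\Theta$ and an
extension of this shape to $(\tau,\bar p,\tau',\bar p')$ such that, in every
time line and for every tuple of this shape, $K_{\theta'}(\tau',\bar p')$ is
defined and contains all $(a,b)$-successors of $K_\theta(\tau,\bar p)$ at time
$\tau'$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $\mathrm{Reach}_{n,\ell}(x,q,\nu)$ state that some input word of length $n$,
with delays at most $c+1$, leads the transducer to $(\ell,x)$, and that some
run of $\A$ on the produced word ends in $q$ with clock values $\nu$. Values
above $c$ are written~$\bot$. By tameness, such words reach finitely many
locations. So, once $n$, $\ell$, $q$ and the positions of $\bot$ are fixed,
this is a first-order formula in $x$ and~$\nu$.

The updates are definable, so we can run the transducer in $\M$. Let $w$ be an
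input word of length $n$ with time stamps in $\mathbb I$ and delays at most
$c+1$. Let $\tau$ be its last time stamp ($0$ if $n=0$), and let
$(\ell,x)\in L\times\M^k$ be the state reached. Among the configurations at
time $\tau$ in $\mathbb I$, define
\[K(w)=\{(q,\bar v)\mid
\M\models\mathrm{Reach}_{n,\ell}(x,q,\tau-\bar v)\}\,.\]
The words that witness this formula need not have their time stamps in
$\mathbb I$. They only need to lead to the same state as $w$.

Three facts follow from first-order sentences that are true in $\mathcal R$,
and hence in $\M$. First, $K(\varepsilon)$ contains the initial configuration.
Second, $K(w)$ contains no accepting configuration, because the transducer is
safe. Third, if the transducer answers $b$ to the next input $(a,\tau')$, then
$K(w\cdot(a,\tau'))$ contains all $(a,b)$-successors of $K(w)$. This holds
because the answer and the new state depend only on $(\ell,x)$, $a$ and the
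delay.

Let $S$ be the set of indices $i$ such that $w$ has a time stamp in $e_i+\Z$.
Then $x$ is the value of a definable function at $(e_s)_{s\in S}$. Let $S_0$
consist of the index of $\tau$, or be empty if $\tau\in\Z$, and take $P$ from
Lemma~\ref{lem:support}. Let $\bar p$ list the points of $(\tau-1,\tau]$ that lie
in $\Z$ or in $e_s+\Z$ for some $s\in P$, padded with copies of $\tau$. The
shape of $(\tau,\bar p,\bar v)$ determines the integer parts of the $v_j$, which
of them are integers, and the order type over $P\cup S_0$ of the indices of the
others. By Lemma~\ref{lem:support}, it therefore determines whether
$(q,\bar v)\in K(w)$. Thus $K(w)=K_\theta(\tau,\bar p)$ for a template $\theta$.

Let $\Theta$ be the set of all templates obtained in this way. The first two
facts give \textsf{I1} and \textsf{I2}. For \textsf{I3}, choose $w$ and $\bar p$
that give rise to $\theta$. By the extension property, some
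$\tau'\in\mathbb I$ realises the given shape. Let $b$ be the answer to
$(a,\tau')$, write $K(w\cdot(a,\tau'))=K_{\theta'}(\tau',\bar p')$, and take the
shape of $(\tau,\bar p,\tau',\bar p')$. The third fact gives the inclusion for
this tuple. If it failed for another tuple of the same shape, the extension
property would carry the two offending configurations back to $\mathbb I$.\qed
\end{proof}

\parag{From the invariant to clocks.} Fix one choice in each of the finitely
many cases of \textsf{I3}. This is not yet a timed transducer, for two reasons.
A new parameter may be a point that no clock has recorded. Also, a parameter
may keep its fractional part for ever, whereas a clock is unreadable beyond
the maximal constant. We solve the first problem with infinitesimals, and the
second by moving the parameters from time to time.

Let $\mathbb E=\R\times\Q$, ordered lexicographically, with $(t,r)+1=(t+1,r)$.
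This is a time line, and we identify $t\in\R$ with $(t,0)$. A point is
\emph{anchored at} $t\in\R$ if it has the form $(t+n,r)$ with $n\in\Z$ and
$r\geq0$. We count $0$ as the time of an event, and we cut a run into
\emph{epochs}. Let $s$ be the starting time of the current epoch, and $W$ the
set of event times from $s$ on. A \emph{backup} of $p\in\mathbb E$ is a time
$u\in W$ such that $u+\Z$ contains the largest point of $W+\Z$ that is at most
$p$.

After an event at time $\tau$, we maintain a template $\theta\in\Theta$ and
parameters $\bar p$ in $\mathbb E$ such that:
\begin{enumerate}
\item all configurations that $\A$ can reach on the word produced so far are in
$K_\theta(\tau,\bar p)$;
\item $\tau-s\leq c$, and each $p_j$ is anchored at an event time
$t_j\geq s-2c$.
\end{enumerate}
The clocks measure the time elapsed since $\tau$, since $s$, since each anchor
$t_j$, and since a backup $u_j$ of each $p_j$. The location records $\theta$,
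the role of each clock, and the shape of $(\tau,s,\bar t,\bar u,\bar p)$. By
condition~2, this is a finite amount of information. The parameters themselves
are not stored.

Initially, we take $\theta_0$, $s=0$, and parameters of the right shape
anchored at $0$. Each is either $0$ or a point $(-1,r)$ with $r>0$. Now suppose
that the input $a$ arrives at time $\tau'$.

\emph{Case 1: $\tau'-\tau\leq c$.} All stored times lie in $[\tau'-4c,\tau']$.
So guards with integer constants up to $4c$ locate $\tau'$ relative to all
their integer translates. They also locate $\tau'$ relative to the translates
of the parameters. Indeed, if $p_j=(t_j+n,r)$, then the stored shape gives $n$
and tells whether $r=0$. We thus know the shape of $(\tau,\bar p,\tau')$, and
\textsf{I3} provides the output $b$, the template $\theta'$ and a shape for
$\bar p'$.

We realise this shape as follows. Let $Z=\{\tau,\tau',p_1,\ldots,p_N\}+\Z$. Each
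point of $Z$ is anchored at $\tau$, at $\tau'$ or at some $t_i$. The shape names
the largest point $z_j\in Z$ with $z_j\leq p'_j$, and says whether equality
holds. It also orders the new parameters that fall in the same gap of $Z$,
modulo $\Z$. We obtain $p'_j$ by adding a small rational $\eta_j\geq0$ to the
second component of $z_j$, in accordance with these requirements. Then $p'_j$
has the same anchor as $z_j$, and no real point lies in $(z_j,p'_j]$. Hence the
position of $p'_j$ relative to all stored times is known, and every backup of
$z_j$ is a backup of $p'_j$. After adding $\tau'$ to $W$, a backup of $z_j$ is
found among $\tau$, $\tau'$ and the old backups, and the shape tells which one.
Condition~1 holds by \textsf{I3}. If $\tau'-s\leq c$, so does condition~2.

If $\tau'-s>c$, we close the epoch. Each parameter outside $W+\Z$ is moved
within its gap of $W+\Z$, until its first component is the left end of this
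gap. We keep the order of the parameters modulo $\Z$. The shape of the tuple
formed by $W$ and $\bar p'$ is unchanged. Every entry other than $\bot$ in a
reachable configuration is an event time in $[\tau'-c,\tau']$, and so belongs
to $W$. Hence condition~1 still holds. Each parameter is now anchored at its
backup, which is at least $s\geq\tau'-2c$. We start a new epoch with $s=\tau'$,
$W=\{\tau'\}$ and all backups equal to $\tau'$. This restores condition~2.

\emph{Case 2: $\tau'-\tau>c$.} All clocks of $\A$ exceed $c$, so $\A$ behaves as
it would after a delay of $c+1$. We take $b$ and $\theta'$ from \textsf{I3} for
that delay. The successor configurations have all their entries in
$\{\tau',\bot\}$. Their membership in $K_{\theta'}(\tau',\bar p')$ is therefore
the same for all tuples $(\tau',\bar p')$ of the right shape. We choose
parameters anchored at $\tau'$, as at time $0$, and start a new epoch.

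In both cases, each of the $2N+2$ times to be stored is either $\tau'$ or was
stored before, and one of them is $\tau'$. With $2N+2$ clocks, one is thus
always free to be reset. By condition~1 and \textsf{I2}, the resulting timed
transducer is safe. Hence:

\begin{theorem}\label{thm:core}
Let $\A$ have $d$ clocks and integer constants at most $c$, where $c\geq 1$. If
a transducer of dimension $k$ is safe for $\A$ on finite words, then so is a
timed transducer with $2kd+4$ clocks and integer constants at most $4c$.
\end{theorem}

\parag{Back to the game with plant.} Consider $\Plant$, $\Spec$, a granularity
$\mu=(X,m,K)$ and an initial command. Rescale time so that all constants are
integers, bounded by some $c\geq1$. Let $A=\Sigma\times\Atom(\mu)$, and let $B$
be the set of pairs $(R,C)$, where $R\subseteq X$ and $C$ is a command.

We build a TA $\A$ over $A\times B$ whose clocks are those of $\Plant$, those of
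$\Spec$, and $X$. It runs $\Plant$ and $\Spec$, and remembers the current
command. On the letter $((a,g),(R,C))$, it checks that the clocks of $X$
satisfy $g$, and that the timed action is allowed by \textsf{O1}--\textsf{O3}
under the current command. It then resets $R$ and makes $C$ the current
command. The second check is possible for the following reason. Whether some
guard holds now, or after some further delay, depends only on the clock
region. So it suffices for $\A$ to know the current region, the region just
after the previous event, and whether \textsf{O3} has applied. Finally, $\A$
accepts a non-empty word when both $\Plant$ and $\Spec$ accept.

A hybrid controller with this initial command is a transducer that outputs its
resets and its next command. It wins if and only if this transducer is safe for
$\A$. Conversely, a timed transducer with clocks $Y$ yields a finite
deterministic TA with clocks $X\cup Y$. This TA runs the transducer, performs
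the resets that it outputs, and remembers its last command. It has transitions
on all environment actions, and on the controllable actions that this command
allows. It wins if the transducer is safe. By Theorem~\ref{thm:core}, we obtain
our main result.

\begin{theorem}\label{thm:main}
Consider finite words, a plant $\Plant$ and a TA $\Spec$ of undesired
behaviours, for instance one obtained from an \MITL\ formula. Let
$\mu=(X,m,K)$, and let $d$ be the total number of clocks in $\Spec$, $\Plant$
and $X$. If a hybrid controller of dimension $k$ and granularity $\mu$ wins,
then so does a finite deterministic TA with $|X|+2kd+4$ clocks.
\end{theorem}

\parag{Computed delays.} A controller might also use its variables to decide
\emph{when} to act. A \emph{self-timed controller} has no clocks and no
commands, and its updates are tame on all of $\R^k\times\R^+$. Each location
$\ell$ either proposes nothing, or has an action $b_\ell$ and a definable delay
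$t_\ell\colon\R^k\to\R^+$. Following~\cite{CHP11}, with \emph{jitter}
$\delta\geq0$ it proposes $(t,b_\ell)$ for all
$t\in[t_\ell(x),t_\ell(x)+\delta]$. For it to win, we also require that the
plant enable all its proposals after every outcome.

\begin{corollary}\label{cor:jitter}
For $\Plant$ and $\Spec$ as in Theorem~\ref{thm:main}, if a self-timed
controller wins on finite words with some jitter $\delta>0$, then so does a
finite deterministic TA.
\end{corollary}

\begin{proof}
Choose $m$ with $1/m\leq\delta$, and an integer $c$ that bounds the constants of
$\Plant$ and $\Spec$. We simulate the controller by a hybrid one that has a
single clock $z$, reset at every event. If the simulated controller proposes
nothing, the command is empty. Otherwise, let $t=t_\ell(x)$. If $t\leq c$, the
command allows $b_\ell$ when $z=\lceil mt\rceil/m$. If $t>c$, it allows $b_\ell$
when $z>c$; should the next delay then exceed $c$, the simulated controller is
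given $t$ in its place. There are finitely many commands and their choice is
definable, so it can be recorded in the location.

By induction, each outcome becomes an outcome of the self-timed controller once
these delays are replaced. We only replace delays above $c$ by delays above
$c$, which neither $\Plant$ nor $\Spec$ can detect. So the hybrid controller
wins, and Theorem~\ref{thm:main} applies.\qed
\end{proof}

\section{Bounded-dimension synthesis for \MITL\ properties}

By Theorem~\ref{thm:main}, the existence of a winning hybrid controller on
finite words is equivalent to \IRS. For \MITL, it is therefore
undecidable~\cite{BEGHMS16}. It is also recursively enumerable, since finite
TAs can be enumerated and model-checked. We now bound the dimension.

\parag{The algorithm.} Given a formula, a plant, $\mu$ and $k$, we try each
initial command, and build the automaton $\A$ of Section~\ref{sec:collapse}.
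Let $Y$ be a set of $2kd+4$ new clocks, with maximal constant $4c$. As
in~\cite{DM02}, we solve a finite safety game. A position is a set of pairs,
each made of a location of $\A$ and a region over $Y$ and the clocks of $\A$.
The environment picks an input and an atomic guard over $Y$. The controller
picks an output and a subset of $Y$ to reset. The next position is the set of
all matching successors in the region automaton. The controller must avoid
positions that contain an accepting location.

A safe timed transducer with these resources gives a winning strategy.
Conversely, a positional winning strategy is a safe timed transducer. The
number of clocks is exponential, so the region automaton has doubly exponential
size, and the game has triply exponential size. With Theorem~\ref{thm:core},
this gives:

\begin{theorem}\label{thm:algo}
There is a 3-EXPTIME algorithm that takes an \MITL\ formula over finite words, a
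plant, a granularity $\mu$ and an integer $k$. It either returns a winning
finite deterministic TA, or correctly reports that no hybrid controller of
dimension $k$ and granularity $\mu$ wins, over any o-minimal structure
$\mathcal R$.
\end{theorem}

This matches the complexity bound of~\cite{BEGHMS16} for \BRRS, and the
algorithm never computes in $\mathcal R$. The returned TA may have more than $k$
clocks, so the algorithm does not decide whether dimension $k$ itself is
sufficient.

\parag{The number of clocks.} Example~\ref{ex:sum} shows that the bound of
Theorem~\ref{thm:core} is optimal up to a constant factor.

\begin{proposition}\label{prop:tight}
For all $k,d\geq1$, there is a TA $\A$ with $d$ clocks that has a safe
transducer of dimension $k$ with finitely many locations and linear updates, but
no safe timed transducer with fewer than $kd$ clocks, whatever its rational
constants.
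\end{proposition}

\begin{proof}
The relevant inputs have the form
$a^{kd}\,\act{copy}_h^{\,d-1}\,\act{query}$, where $1\leq h\leq k$. The $a$'s
form $k$ consecutive groups of $d$ events. A word is undesired if the copies
occur exactly one time unit after $d-1$ distinct events of group $h$, and the
output on $\act{query}$ is a wrong answer to the question `did the remaining
event of this group occur exactly two time units ago?'. The automaton guesses
$h$, and uses one clock for each event of that group. A safe transducer applies
Example~\ref{ex:sum} to each group.

Take a timed transducer with fewer than $kd$ clocks, whose constants are
multiples of $1/m$. Play the $a$'s at distinct times in $(0,1/m)$. Afterwards,
one of these times, say $t$, is not the last reset of any clock. Copy the other
events of its group, and place the query at $t+2$. Now move the event at $t$
slightly, and leave all others in place. This changes the correct answer, but
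not the transitions taken. So one of the two words is undesired.\qed
\end{proof}

\section{Two cases where clocks are not enough}

\parag{Infinite words.} Our proof transfers a first-order statement from
$\mathcal R$ to $\M$ for each length of word. On infinite words, a controller
can also exploit the Archimedean property of the reals, which does not
transfer. In the following example, all locations of the plant are accepting,
and an infinite outcome is a time-divergent word whose finite prefixes are all
outcomes.

The plant enforces an infinite sequence of rounds of the form
\[\act{open}\;\act{dot}^+\;\act{close}\;\act{mark}\;\act{cut}\;
(\act{left}+\act{right})\,.\]
Only $\act{left}$ and $\act{right}$ are controllable, and they must come with
delay $0$. Intuitively, the environment shows an interval, hides a pair of dots
in it, and cuts it in two. The controller selects one part. The environment
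wins if the pair stays in the selected part for ever. The pair is identified
only after it has been played, by means of $\act{mark}$:
\[\beta=\act{dot}\wedge\neg\F_{\leq1}\act{mark}\wedge\X\F_{\leq1}\act{mark}\,,
\qquad \alpha=\act{dot}\wedge\X_{>0}\beta\,.\]
Each of $\alpha$ and $\beta$ holds at most once in a round. Let $\Psi$ be the
conjunction of
\begin{align*}
&\wG(\act{open}\Rightarrow\act{dot}\,\mathsf U\,\alpha)\\
&\wG(\alpha\Rightarrow\F_{\leq3}\alpha)
&&\wG(\beta\Rightarrow\neg\F_{<3}\beta)\\
&\wG(\act{close}\Rightarrow\F_{\leq3}\act{close})
&&\wG(\act{open}\Rightarrow\neg\F_{<3}\act{open})\\
&\wG(\act{left}\Rightarrow\F_{\leq1}\act{close})
&&\wG(\act{right}\Rightarrow\neg\F_{<1}\act{open})\,.
\end{align*}

\begin{theorem}\label{thm:omega}
On infinite words and with this plant, the \MITL\ formula $\neg\Psi$ is realised
by a hybrid controller of dimension $1$ with finitely many locations and linear
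updates. It is realised by no STS.
\end{theorem}

\begin{proof}
Let $o_n$, $c_n$ and $z_n$ be the times of $\act{open}$, $\act{close}$ and
$\act{cut}$ in round $n$. The controller plays $\act{left}$ if
$(z_n-o_n)+(z_n-c_n)\leq4$, and $\act{right}$ otherwise. This sum is the value of
one variable, which starts from $0$ at rate $1$ on $\act{open}$, and grows at
rate $2$ after $\act{close}$.

Suppose that an outcome satisfies $\Psi$. After $\act{left}$ we have
$c_{n+1}-o_{n+1}\leq z_n-o_n-2$. After $\act{right}$ we have
$c_{n+1}-o_{n+1}\leq c_n-z_n+2$. The two bounds add up to $c_n-o_n$, and the
controller selects the smaller. Hence $c_n-o_n$ tends to $0$. But in each round
$\alpha$ and $\beta$ occur between $o_n$ and $c_n$, at a distance that is
positive and does not decrease with $n$. This is a contradiction.

Now take an STS with $r$ clocks, whose constants are multiples of $1/m$. We may
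assume that it always proposes an answer after $\act{cut}$, since otherwise
\textsf{O3} applies. We use only time stamps whose fractional part is in
$[0,1/m)$. The transition taken at an event is then determined by the location,
the action, the integer parts, and the order of the fractional parts of this
event and of the last resets. Call a fractional part \emph{held} if it is that
of the last reset of some clock.

Fix $0<u<u'<1/m$. At the start of round $n\geq0$, we have an open interval $G_n$
that contains $[u,u']$ and no held value. Initially, $G_0=(0,1/m)$. Play
$\act{open}$, then $2r+2$ dots, then $\act{close}$, at increasing times in
$3n+G_n$. The transitions taken do not depend on the choice of these times. At
their end, the fractional parts of some two consecutive dots are not held.
Choose the times so that these two dots occur at $3n+u$ and $3n+u'$. Play
$\act{mark}$ with integer part $3n+1$, and with a fractional part strictly
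between $u'$ and that of the event following the two dots. Then these dots
satisfy $\alpha$ and $\beta$, and still no value in $[u,u']$ is held.

Let $G\supseteq[u,u']$ be an open interval without held values that lies between
the fractional parts of $o_n$ and $c_n$. For all $\zeta\in G$, a cut at time
$3n+2+\zeta$ leads to the same proposed answers. If $\act{left}$ is proposed,
take $\zeta>u'$ and let $\act{left}$ occur. Otherwise, take $\zeta<u$ and let
$\act{right}$ occur. Let $G_{n+1}$ be the component of $G\setminus\{\zeta\}$ that
contains $[u,u']$.

This builds a time-divergent outcome in which $\alpha$ and $\beta$ recur with
period exactly $3$. The inclusion $G_{n+1}\subseteq G$ gives $o_{n+1}>o_n+3$ and
$c_{n+1}<c_n+3$. The choice of $\zeta$ gives $c_{n+1}<z_n+1$ after $\act{left}$,
and $o_{n+1}>z_n+1$ after $\act{right}$. So the outcome satisfies $\Psi$.\qed
\end{proof}

\parag{Exact computed delays.} We return to finite words, and show that
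Corollary~\ref{cor:jitter} fails for $\delta=0$. Let $\Sigma_C=\{a,b\}$ and
$\Sigma_E=\{\act{stop},\act{late},\act{end}\}$. In its first phase, the plant
allows $a$ with a positive delay and before time $1$, $\act{late}$ from time $1$
on, and $\act{stop}$ with delay $0$. After $\act{stop}$, it allows $b$ with a
positive delay, and $\act{end}$ at any time. After $\act{late}$ or $\act{end}$, it
allows only $\act{end}$, which leads to a rejecting sink. All other locations
are accepting.

Let $\act{last}=\neg\X\top$. As in~\cite{BEGHMS16}, we express an exact distance
to a single event by two non-punctual constraints. Let $\Phi$ be the conjunction
of
\begin{align*}
\varphi_1&=\neg\wF\act{late}\\
\varphi_2&=\neg\wF(a\wedge\F_{<1}\X\act{last}\wedge\F_{>1}\act{last})\\
\varphi_3&=\wF(b\wedge\act{last})\Rightarrow
\wF(a\wedge\F_{\leq1}\act{last}\wedge\F_{\geq1}\act{last})\,.
\end{align*}
Call $t+1$ a \emph{target} if an $a$ occurs at time $t$. After $\act{stop}$,
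$\varphi_2$ says that the last delay does not skip a target. Formula $\varphi_3$
says that a final $b$ is on a target.

\begin{theorem}\label{thm:exact}
On finite words and with this plant, the \MITL\ formula $\Phi$ is realised with
jitter $0$ by a self-timed controller of dimension $2$ with finitely many
locations and linear updates. It is realised by no STS.
\end{theorem}

\begin{proof}
The self-timed controller plays its $j$th $a$ at time $1-2^{-j}$. If $\act{stop}$
comes after $n$ of them, it plays $b$ at the times $2-2^{-j}$, for
$1\leq j\leq n$. It proposes nothing after these, or after $\act{end}$. Its
variables hold $2^{-j}$ and $2^{-n}$. The environment can never play
$\act{late}$, nor skip a target in a word accepted by the plant. So this
controller wins.

Suppose that an STS wins, with $r$ clocks and constants that are multiples of
$1/m$. By $\varphi_1$, it always proposes an enabled $a$ in the first phase. So
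it has an outcome $\sigma$ with actions $a^n\act{stop}$, where $n>m(r+2)$. The
times of the $a$'s meet at least $r+3$ classes modulo $1/m$. One of these classes
contains neither $0$, nor the time of $\act{stop}$, nor the last reset of a
clock. Shift all events of this class by a small amount. The transitions taken
are unchanged. We obtain another outcome $\sigma'$, with different targets,
after which the STS and the plant are in the same states as after $\sigma$.

After either word, as long as a target remains, the STS must propose an enabled
$b$. Otherwise the environment skips this target with $\act{end}$. By
$\varphi_2$ and $\varphi_3$, every such $b$ lies exactly on the next target. So
the STS plays all targets in order. As it behaves identically after $\sigma$ and
$\sigma'$, their targets coincide, a contradiction.\qed
\end{proof}

Some questions remain. Our proof uses a bound on the number of clocks in a
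configuration of the specification, so it does not apply to full \MTL. We also
do not know whether the existence of a winning hybrid controller of a given
dimension and granularity is decidable, or whether Theorem~\ref{thm:algo} has an
analogue on infinite words with a richer class of output controllers.

\appendix

\section{Proof of Lemma~\ref{lem:support}}\label{app:support}

Let $\J$ be a finite family of pairwise disjoint open intervals of $\Q$ with
rational endpoints. A \emph{cell} of $\J$ is a non-empty set
\[\Omega=\{\mathbf i\in J_1\times\cdots\times J_r\mid i_1<\cdots<i_r\}\,,\]
where $J_1,\ldots,J_r\in\J$ need not be distinct. We say that $\J$ is
\emph{uniform over} $D\subseteq\M$ if, for each cell $\Omega$, every formula with
parameters in $D$ has the same truth value at all tuples
$e_{\mathbf i}=(e_{i_1},\ldots,e_{i_r})$ with $\mathbf i\in\Omega$.

The next lemma follows from the dp-minimality of o-minimal
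structures~\cite{DGL11,KOU13}. We give a direct proof. Its second step is a form
of the lexicographic Ramsey phenomenon~\cite{FG93}.

\begin{lemma}\label{lem:one}
If $\J$ is uniform over $D$ and $y\in\M$, then removing at most one interval
from $\J$ makes it uniform over $D\cup\{y\}$.
\end{lemma}

\begin{proof}
For a function $f\colon\M^r\to\M$ definable with parameters in $D$, write
$f(\mathbf i)$ for $f(e_{\mathbf i})$. Call a pair $(f,\Omega)$ \emph{critical}
if the sign of $f(\mathbf i)-y$, taken in $\{-1,0,1\}$, is not constant on the
cell $\Omega$.

\emph{Step 1: it suffices to find an interval used by every critical pair.} Let
$\Omega$ be a cell that occurs in no critical pair, let
$\mathbf i,\mathbf i'\in\Omega$, and let $\psi$ have parameters in~$D$. By
o-minimality, $\{z\mid\psi(z,e_{\mathbf i})\}$ is a finite union of points and
intervals. Its $h$th boundary point is $f_h(\mathbf i)$, for a function $f_h$
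definable over $D$. The description of this set in terms of the $f_h$ is a
formula over $D$. By uniformity, it also holds for $\mathbf i'$. Since $y$
compares in the same way with $f_h(\mathbf i)$ and $f_h(\mathbf i')$, the
formulas $\psi(y,e_{\mathbf i})$ and $\psi(y,e_{\mathbf i'})$ have the same
truth value.

\emph{Step 2: if $f$ is not constant on $\Omega$, it has a dominant coordinate.}
By this we mean a coordinate $j$, with a sign $\epsilon=\pm1$, such that
$\epsilon(i'_j-i_j)>0$ implies $f(\mathbf i')>f(\mathbf i)$ for all
$\mathbf i,\mathbf i'\in\Omega$.

A \emph{box} is a subset of $\Omega$ that is a product of pairwise disjoint open
intervals. If $\mathbf i$ and $\mathbf i'$ lie in a common box, then by
uniformity the sign of $f(\mathbf i')-f(\mathbf i)$ depends only on the signs of
the entries of $\mathbf i'-\mathbf i$. This defines a function
$\sgn\colon\Q^r\to\{-1,0,1\}$ that depends only on the signs of the entries of
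its argument. We have $\sgn(-v)=-\sgn(v)$. Taking two small steps inside a box
shows that
\[\sgn(v+v')=\max(\sgn(v),\sgn(v'))
\qquad\text{whenever }\sgn(v),\sgn(v')\geq0\,.\]
The cell $\Omega$ is defined by finitely many strict linear inequalities. So the
segment between any $\mathbf i,\mathbf i'\in\Omega$ can be cut into equal steps,
each inside a box. Hence $f(\mathbf i')-f(\mathbf i)$ always has the sign
$\sgn(\mathbf i'-\mathbf i)$.

The relation $\sgn(v-v')\geq0$ is a total preorder on $\Q^r$. Let $u$ be maximal
among the $2r$ signed unit vectors. If $\sgn(u)\leq0$, then $\sgn$ vanishes on
all these vectors, hence everywhere, and $f$ is constant. So $\sgn(u)=1$. For a
signed unit vector $u'$ in another coordinate, comparing $u$ with $-u'$ gives
$\sgn(u+u')\geq0$. Thus $\sgn(\lambda u+\lambda'u')\geq0$ for all
$\lambda,\lambda'>0$. Every vector $v$ with a positive component along $u$ is a
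sum of such vectors and of a positive multiple of $u$. So $\sgn(v)=1$, and the
coordinate of $u$ is dominant.

\emph{Step 3: the dominant coordinates of all critical pairs range over the same
interval.} Let $(f,\Omega)$ be critical, with a dominant coordinate ranging over
$J\in\J$. The \emph{$J$-part} of a tuple is the list of its entries in $J$. There
are $\mathbf i,\mathbf i'\in\Omega$ with $f(\mathbf i)\leq y\leq f(\mathbf i')$.
Moving their dominant coordinates slightly, we find $J$-parts $a^-$ and $a^+$
such that $f<y$ on all tuples of $\Omega$ with $J$-part $a^-$, and $f>y$ on all
those with $J$-part $a^+$.

Suppose that a second critical pair $(g,\Omega')$ has a dominant coordinate
ranging over $J'\neq J$. Choose $J'$-parts $b^-$ and $b^+$ for it in the same
way. Fix the arguments of $g$ in $J$ above all entries of $a^-$ and $a^+$. Fix
the arguments of $f$ in $J'$ above all entries of $b^-$ and $b^+$. Fix the
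arguments outside $J\cup J'$ arbitrarily within the cells. With $a^-$ and $b^+$
we get $f<y<g$, and with $a^+$ and $b^-$ we get $g<y<f$. Yet the two lists of
arguments have the same order type and lie in the same intervals. The formula
$f<g$ thus contradicts uniformity over $D$.\qed
\end{proof}

We now prove Lemma~\ref{lem:support}. Choose pairwise disjoint open intervals
$J_s\ni s$, for $s\in S$, with rational endpoints. For $Z\subseteq S$, let
$\J_Z=\{J_s\mid s\in Z\}$ and $D_Z=\{e_i\mid i\notin\bigcup\J_Z\}$. By
indiscernibility, $\J_Z$ is uniform over $D_Z$.

Put $Z_0=S\setminus S_0$. Given $Z_h$, apply Lemma~\ref{lem:one} to the $k$
entries of $x$ in turn. This gives $Z_{h+1}\subseteq Z_h$ such that
$|Z_h\setminus Z_{h+1}|\leq k$ and
\begin{equation}\label{eq:layer}
\J_{Z_{h+1}}\text{ is uniform over }D_{Z_h}\cup\{x_1,\ldots,x_k\}\,.
\end{equation}
Let $P=Z_0\setminus Z_d$, so that $|P|\leq kd$.

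Consider two $d$-tuples of indices with the same order type over $P\cup S_0$. We
can turn the first into the second by moving one index at a time, at all its
occurrences, without meeting another index or a point of $P\cup S_0$. To do so,
first move the indices that must increase, starting from the largest. Then move
those that must decrease, starting from the smallest. After subdividing, each
move either meets no point of $S$, or stays inside $J_s$ for some $s\in Z_d$.

A move of the first kind preserves the truth of $\psi$ by indiscernibility,
since all parameters of $\psi$ are definable from $(e_s)_{s\in S}$. Consider a
move of the second kind. The tuple has at most $d-1$ other indices. So they
avoid one of the $d$ pairwise disjoint sets $\bigcup\J_{Z_h\setminus Z_{h+1}}$,
where $0\leq h<d$. For this $h$, each of them lies in $\bigcup\J_{Z_{h+1}}$ or is
the index of an element of $D_{Z_h}$. Moreover, $e_s\in D_{Z_h}$ for all
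$s\in S_0$, and the move takes place in an interval of $\J_{Z_{h+1}}$.
By~\eqref{eq:layer}, it preserves the truth of $\psi$ as well.\qed

\end{document}
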